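# Optimality of Prediction-Only Distillation Below Quadratic Memory in Bayesian Linear and Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on $n$ labeled examples often outlives them. We ask how much of the value of the deleted sample can reach a student that later receives labels of its own. We study Bayesian linear and logistic regression with $p\asymp n$ features, a known prior, and a known, well-conditioned Gaussian design. The teacher may be *any* summary of $o(p^2)$ bits, produced by any algorithm.

We prove that such a teacher carries only $o(p)$ nats about the signal beyond the posterior-mean predictor. This holds for strongly log-concave priors, and for every bounded prior at all but a vanishing fraction of sample sizes. For any downstream task with bounded loss, querying that predictor is therefore asymptotically as good as holding the teacher, up to $o(p)$ additional labels.

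For linear regression with a Gaussian prior and fixed positive noise, we find the optimum exactly. Without covariate shift, the best teacher is worth $n\mathcal R_s/\mathcal R_t$ labeled examples, where $\mathcal R_t$ and $\mathcal R_s$ are the optimal teacher and student risks. Distilling ridge on fresh covariates attains this value, while teachers of size $\varrho p^2$ do strictly better for every $\varrho>0$. In the same model, preconditioned stochastic gradient descent is asymptotically optimal among all one-pass algorithms with $o(p^2)$ memory. We also identify an optimal multi-round scheme for isotropic Gaussian logistic regression.

## 1 Introduction

Distillation trains a student on the outputs of a teacher (Hinton et al., 2015). It is also a standard way to carry knowledge forward when old data must be discarded. The student fits its new labels while imitating the old model on unlabeled inputs (Li and Hoiem, 2016).

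Dang, Patil and Rinaldo (2026b) analyze the *prediction-only* regime, in which the teacher can be queried but its training sample is gone. They show that mixing a ridge teacher with a distilled student generically lowers the risk. They also observe that mixing does not, in general, restore the information in the original sample.

This leaves open whether the shortfall comes from their student, from their teacher, or from prediction-only access itself. One might hope to do better by keeping a richer object, such as an ensemble, a nonlinear network, a low-rank curvature estimate, a replay buffer, or a synthetic training set.

> **How much of the value of a training set can survive in a model, and is access to predictions enough to extract it?**

When $n\asymp p$, a linear predictor has $p$ parameters and the training sample has order $p^2$ entries. In the models studied here, nothing is gained anywhere between these two scales. We organize the analysis around three questions:

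1. Can a teacher of subquadratic size be more useful than a single well-chosen linear predictor?
2. How many labeled examples is the best such teacher worth, and which student realizes that value?
3. What is the total cost of discarding the data repeatedly?

Throughout, risks are averaged over a known prior, and the covariate law is known. The latter amounts to giving the student unlimited unlabeled data. Our contributions are as follows.

- **Sufficiency of the Bayes predictor (Section 3).** We bound the information that any teacher holds beyond the posterior mean (Theorem 1). For teachers of size $o(p^2)$, the bound is $o(p)$ under strongly log-concave priors. With Gaussian covariates, it is $o(p)$ under every bounded prior at almost all sample sizes (Proposition 2). The conclusion transfers to every downstream task with bounded loss (Corollary 3).

- **The exact worth of a teacher (Section 4).** For Gaussian linear regression with a Gaussian prior, we determine the optimal risk over all subquadratic teachers and all students. The result allows any fixed number of rounds and noncommuting covariate shifts (Theorem 4). It gives the exchange rate $n\mathcal R_s/\mathcal R_t$ (Corollary 5). The scale $p^2$ is sharp (Proposition 6).

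- **One-pass learning (Section 5).** In the same model without shift, we obtain the exact optimal learning curve under $o(p^2)$ memory (Theorem 7).

- **Logistic regression (Section 6).** With isotropic Gaussian prior and covariates, passing on one predictor and one scalar is optimal over any fixed number of rounds (Theorem 8).

## 2 Related work

**Optimal self-distillation.** Dang et al. (2026a,b) optimize an affine mixture of a ridge teacher and its student. Lecoiu et al. (2026) show that repeated self-distillation is optimal among spectral shrinkage rules under spiked covariance. Lu et al. (2026) attain the best spectral filter by Krylov fitting. Dobriban and Sheng (2020) quantify the loss from averaging ridge estimators trained on separate samples. These results optimize within a family of estimators. Our lower bounds restrict only the size of the teacher.

**Memory lower bounds.** Sharan et al. (2019) prove that subquadratic memory increases the sample complexity of high-accuracy regression. Dagan et al. (2019) prove quadratic space lower bounds for streaming linear prediction. The closest results are those of OpenAI (2026a,b). They show that $\Omega(p\log(1/\epsilon))$ noiseless Gaussian measurements are needed for angular accuracy $\epsilon$ with $O(p^2)$ memory. They also bound the conditional information in a message $T$ by a quantity of order $H(T)/p+p$, plus a term depending on the prior. An additive term of order $p$ is as large as all the information in our training sample. We reduce it to $o(p)$ by conditioning on the posterior mean, and this yields exact risks. Unlike those papers, we do not treat noiseless labels or vanishing $\epsilon$.

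**Bayesian online learning.** Moment-matching updates and their learning curves go back to Kinouchi and Caticha (1992) and Opper (1998). For i.i.d. designs, Manoel et al. (2017) derive a mini-batch recursion of the form (2) for a learner that retains coordinatewise marginals. Our algorithms belong to this family. The new part is the converse: no other use of subquadratic memory does better.

**Proof ideas.** Proving converses by coupling is due to Marton (1986); see also Polyanskiy and Wu (2016). The principle that a Gibbs measure spread over many directions is insensitive to the disorder appears in Subag's (2018) approach to TAP free energies. The summability of squared posterior covariances is used by Reeves and Pfister (2019).

## 3 Sufficiency of the Bayes predictor

In this section, we compare an arbitrary teacher with the posterior-mean predictor in both regression models.

### 3.1 Setup and preliminaries

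Let $D=(X,y)\in\mathbb R^{n\times p}\times\mathbb R^n$ be the training sample.

**Assumption 1 (Data distribution).** The following hold for a constant $K$.

(a) The signal $\beta$ has a prior $\pi$ with $\mathbb E\|\beta\|^4\le K$, and $p/K\le n\le Kp$.

(b) The covariates are i.i.d. and independent of $\beta$. They satisfy $\|\mathbb Ex\|\le K$ and $x=\Phi(z)$, where $z$ is a standard Gaussian vector of any dimension and $\Phi$ is $K$-Lipschitz.

(c) The labels are conditionally independent. Either $y_i\sim N(x_i^\top\beta,\sigma^2)$ with $\sigma^2\in[1/K,K]$, or $y_i\sim\mathrm{Bernoulli}(\mathrm{sig}(x_i^\top\beta))$, where $\mathrm{sig}(u)=(1+e^{-u})^{-1}$.

Part (b) covers anisotropic Gaussian designs. It also covers linear probing on a centered Lipschitz feature map of Gaussian inputs.

A *teacher of size $B$* is a discrete random variable $T$, computed from $D$ and private randomness, with entropy $H(T)\le B$. Any object stored in $B$ bits qualifies. Set

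$$\rho:=\frac{B+p\log p}{p^2}.$$

Let $b:=\mathbb E[\beta\mid D]$, and let $\bar b$ be its rounding to the grid $p^{-2}\mathbb Z^p$. We call $x\mapsto x^\top\bar b$ the *Bayes predictor*. It has size $O(p\log p)$ and is determined by $p$ queries. Finally, define

$$V:=\mathrm{Cov}(\beta\mid D),\qquad \Gamma_n:=p\,\mathbb E\,\mathrm{tr}(V^2).$$

The quantity $\Gamma_n$ is bounded when the posterior uncertainty is spread over order $p$ directions.

### 3.2 Information beyond the predictor

**Theorem 1 (Sufficiency against all subquadratic teachers).** Under Assumption 1, every teacher $T$ of size $B$ satisfies

$$I(\beta;T\mid\bar b)\le Cp\left\{(\Gamma_n\rho)^{1/4}+p^{-1/5}\right\},\tag{1}$$

where $C$ depends only on $K$.

The proof explains the role of fresh covariates. Given a subquadratic teacher, the training design can be coupled to a fresh design with $o(1)$ mean squared error per entry. Such a change can move the posterior mean substantially. Once the mean, the labels and the fitted values are held fixed, however, it changes the posterior by only $o(p)$ nats.

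The next result controls $\Gamma_n$.

**Proposition 2 (Spread of the posterior).** Suppose Assumption 1 holds, in either regression model.

(a) If $\pi$ has density $e^{-\phi}$ with $\nabla^2\phi\succeq(p/K)I$, then $\Gamma_n\le K^2$.

(b) If $x\sim N(0,\Sigma)$ with eigenvalues in $[1/K,K]$, and $\pi$ is any prior supported on $\{\|\beta\|\le K\}$, then $\sum_{p/K\le n\le Kp}\Gamma_n\le Cp$.

Let $B=o(p^2)$. In case (a), the bound (1) is $o(p)$ at every sample size. In case (b), we have $\Gamma_n\le\rho^{-1/2}$ outside a set of at most $C\sqrt\rho\,p=o(p)$ sample sizes, and (1) is $o(p)$ outside that set. The exceptional set is the same for all teachers of size $B$. The prior in (b) may be sparse, discrete, multimodal, or arbitrarily dependent.

### 3.3 Consequences for any student

Suppose the student receives labeled pairs $Z_1,Z_2,\ldots$ that, given $\beta$, are i.i.d. and independent of $(D,T)$. Their law may depend on $\beta$ in any known way, so both the covariates and the task may differ from the teacher's.

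Fix a loss with values in $[0,1]$. Let $R_m(T)$ be the smallest expected loss in predicting the label of $Z_{m+1}$ from its covariate, the teacher $T$, and $Z_1,\ldots,Z_m$.

**Corollary 3 (Comparison of learning curves).** Write $\mathcal I=I(\beta;T\mid\bar b)$. Then

$$\sum_{m\ge0}\big(R_m(\bar b)-R_m(T)\big)_+^2\le\frac{\mathcal I}{2},\qquad R_{m+k}(\bar b)\le R_m(T)+\sqrt{\frac{\mathcal I}{2k}}\quad(m\ge0,\ k\ge1).$$

Whenever $\mathcal I=o(p)$, we may choose $k=o(p)$ so that the last term vanishes. The Bayes predictor with $o(p)$ extra labels then asymptotically matches the teacher, uniformly over tasks and over $m$.

## 4 Ridge regression

We now compute the optimum exactly under a Gaussian prior. We allow the data to be discarded several times.

### 4.1 Setup and preliminaries

**Assumption 2 (Gaussian linear model).** The signal is $\beta\sim N(0,\Theta/p)$. Given $\beta$, the batches $D_j=(X_j,y_j)$, $j=1,\ldots,J$, are independent. Batch $j$ has $n_j$ i.i.d. covariates from $N(0,\Sigma_j)$ and linear responses with $N(0,\sigma^2)$ noise. The test pair $(x_0,y_0)$ follows the same model with covariance $\Sigma_0$. The ratios $n_j/p$, the variance $\sigma^2$, and the eigenvalues of $\Theta,\Sigma_0,\ldots,\Sigma_J$ lie in $[1/K,K]$.

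These matrices need not commute. A *procedure of size $B$* forms teachers $T_1,\ldots,T_{J-1}$, where $T_j$ is computed from $(T_1,\ldots,T_{j-1},D_j)$ and has entropy at most $B$. Its final student $f$ is an arbitrary predictor computed from these teachers and $D_J$. Every step may be randomized. The risk is $R(f)=\mathbb E(y_0-f(x_0))^2$.

Write $\overline{\mathrm{tr}}=p^{-1}\mathrm{tr}$. Starting from $\Lambda_0=\Theta^{-1}$, define

$$\Lambda_j=\Lambda_{j-1}+\tau_j\Sigma_j,\qquad \tau_j\left\{\sigma^2+\overline{\mathrm{tr}}(\Sigma_j\Lambda_j^{-1})\right\}=\frac{n_j}{p}.\tag{2}$$

The left side of the second equation increases from $0$ to $\infty$ in $\tau_j$, so the solution is unique.

The *distillation chain* starts from $\hat\beta_0=0$. In round $j$, it draws $n_s$ fresh covariates $\tilde X_j$ from $N(0,\Lambda_{j-1})$ and queries the previous predictor for pseudo-labels $\tilde y_j=\tilde X_j\hat\beta_{j-1}$. It then computes

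$$\hat\beta_j=\operatorname*{argmin}_\theta\left\{\frac1{\sigma^2}\|y_j-X_j\theta\|^2+\frac p{n_s}\|\tilde y_j-\tilde X_j\theta\|^2\right\},\tag{3}$$

rounded to $p^{-2}\mathbb Z^p$.

### 4.2 The optimal risk

**Theorem 4 (Exact optimum over all subquadratic procedures).** Under Assumption 2, fix $J$ and let $p\to\infty$. Every procedure of size $B=o(p^2)$ satisfies

$$R(f)\ge\sigma^2+\overline{\mathrm{tr}}(\Sigma_0\Lambda_J^{-1})-o(1).$$

If $n_s/p\to\infty$, the distillation chain has size $O(p\log p)$ and attains this bound up to $o(1)$.

The theorem also identifies an optimal law for the fresh covariates. When $\Theta=r^2I$, the first teacher should be queried with covariance proportional to $\Sigma_1+\kappa I$, where $\kappa=1/(r^2\tau_1)$. This combines the in-distribution and isotropic choices of Dang et al. (2026b). It answers the counterpart of their design question for a tuned teacher and a student with labels.

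### 4.3 The worth of a teacher

Suppose all covariances equal $\Sigma$, and define

$$\mathcal R(\tau):=\sigma^2+\overline{\mathrm{tr}}\big(\Sigma(\Theta^{-1}+\tau\Sigma)^{-1}\big).$$

Take $J=2$, with $n$ examples for the teacher and $m$ for the student. The optimal teacher risk is $\mathcal R_t=\mathcal R(\tau_1)$, and the optimal student risk is $\mathcal R_s=\mathcal R(\tau_1+\tau_2)$.

**Corollary 5 (Exchange rate).** In this setting, the best student of a subquadratic teacher has, up to $o(1)$, the Bayes risk of a learner that holds

$$m+n\,\frac{\mathcal R_s}{\mathcal R_t}$$

labeled examples and no teacher.

Thus a teacher loses value exactly in proportion to the student's improvement over it. As $m/p$ grows, its worth decreases to $n\sigma^2/\mathcal R_t$.

For example, let $\Sigma=\Theta=I$, $\sigma^2=0.1$, and $n=m=p$. The best teacher is worth about $0.60n$ examples. The student's excess risk is $0.122$, against $0.084$ had the original sample been kept.

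The restriction to $o(p^2)$ cannot be relaxed.

**Proposition 6 (The quadratic scale is sharp).** In the same setting, there is a constant $c=c(K)>0$ with the following property. For every fixed $\varrho\in(0,1]$, some teacher of size $\varrho p^2$ has a student with risk at most $\mathcal R_s-c\varrho+o(1)$.

## 5 One-pass learning

A one-pass algorithm discards the data after every example. It has *memory $B$* if the state that it retains between examples has entropy at most $B$. Its computation is otherwise unrestricted, and the known model parameters are not charged to its memory.

Define $\tau(\alpha)$ as the solution of

$$\int_0^{\tau}\mathcal R(u)\,du=\sigma^2\tau+\frac1p\log\det(I+\tau\Theta\Sigma)=\alpha.\tag{4}$$

**Theorem 7 (Exact learning curve under subquadratic memory).** Consider a stream of $n$ examples from the model of Assumption 2, with all covariances equal to $\Sigma$ and $n/p\in[1/K,K]$. Every one-pass algorithm with memory $o(p^2)$ has risk at least $\mathcal R(\tau(n/p))-o(1)$.

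This risk is attained up to $o(1)$, with memory $O(p\log p)$, by the iteration

$$\theta_{i+1}=\theta_i+\frac{(\Theta^{-1}+\tau(i/p)\Sigma)^{-1}}{p\,\mathcal R(\tau(i/p))}\,x_{i+1}(y_{i+1}-x_{i+1}^\top\theta_i),\qquad\theta_0=0,\tag{5}$$

with independent unbiased rounding of each coordinate to $p^{-2}\mathbb Z$.

For $\Sigma=\Theta=I$, the iteration is plain stochastic gradient descent with a deterministic step size. To leading order, the number of examples needed for a fixed excess risk $e\in(0,1)$ is as follows.

| Memory | Number of examples |
|---|---|
| Unlimited | $p\{\sigma^2(1/e-1)+1-e\}$ |
| From $Cp\log p$ to $o(p^2)$ | $p\{\sigma^2(1/e-1)+\log(1/e)\}$ |

The price of subquadratic memory is therefore $p\{\log(1/e)-1+e\}$ examples, at every fixed positive noise level.

## 6 Logistic regression

Section 3 already covers a single logistic teacher. We now identify an optimal scheme for repeated distillation.

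**Setting.** Let $\beta\sim N(0,r^2I/p)$. All training and test covariates are $N(0,I)$, and the labels follow the logistic model. There are $J$ conditionally independent batches, with $r^2$ and each $n_j/p$ in $[1/K,K]$. Procedures of size $B$ are defined as in Section 4.

**Students.** Start from $(\hat\beta_0,v_0)=(0,r^2)$. In round $j$, form the measure

$$\Pi_j(d\theta)\propto\exp\left\{-\sum_{(x,y)\in D_j}\mathrm{CE}\big(y,\mathrm{sig}(x^\top\theta)\big)-\frac p{2v_{j-1}}\|\theta-\hat\beta_{j-1}\|^2\right\}d\theta,$$

where $\mathrm{CE}$ is the cross-entropy. The quadratic term is the population loss for matching the previous logits on isotropic fresh covariates.

Let $\hat\beta_j$ be the mean of $\Pi_j$, rounded to $p^{-2}\mathbb Z^p$. Let $v_j$ be the trace of its covariance, rounded up to $p^{-2}\mathbb Z$. Only $(\hat\beta_j,v_j)$ is passed on. The final classifier thresholds $\int\mathrm{sig}(x^\top\theta)\,\Pi_J(d\theta)$ at $1/2$.

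**Theorem 8 (Optimal repeated distillation for classification).** In this setting, fix $J$ and let $p\to\infty$. The scheme above has size $O(p\log p)$. Its misclassification probability exceeds that of any procedure of size $o(p^2)$ by at most $o(1)$.

## 7 Discussion

### 7.1 Where the lost information is

In the Gaussian linear model, the training sample determines both a posterior mean and a posterior covariance. The mean fits in a predictor. The covariance differs from its population counterpart through order $p^2$ small fluctuations, which matter once new labels arrive. A subquadratic teacher records a vanishing fraction of them. The loss in Corollary 5 is therefore caused by deleting the data, and restricting the student to predictions adds nothing to it.

### 7.2 Limitations

The results are average-case, with a known prior, noise level and covariate law. If the covariate law is unknown and unlabeled data are scarce, storing covariance information may help. The exact exchange rate is proved only for the Gaussian linear model, and the posterior mean may be hard to compute under other priors. Networks with order $p^2$ or more parameters fall outside the lower bounds. We do not determine the exact tradeoff at size $\varrho p^2$.

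---

# Supplement

## A Notation and standard facts

We write $P_{U\mid S}$ for a conditional law and $W_2$ for the quadratic Wasserstein distance, with the Frobenius norm on matrices. Both $\mathrm{KL}$ and $W_2^2$ are jointly convex. Constants $c,C>0$ depend only on $K$, and on $J$ where it is fixed. We take $p\ge4$.

**(F1) Transport and variance inequalities.** If $\nu$ has density $e^{-\phi}$ with $\nabla^2\phi\succeq aI$, then

$$W_2^2(\mu,\nu)\le\frac2a\,\mathrm{KL}(\mu\|\nu),\qquad\mathrm{Var}_\nu f\le\frac1a\,\mathbb E_\nu\|\nabla f\|^2.$$

For Haar measure $\nu$ on $SO(d)$, $d\ge3$, we have $W_2^2(\mu,\nu)\le(C/d)\,\mathrm{KL}(\mu\|\nu)$, because the Ricci curvature is $(d-2)/4$. See Brascamp and Lieb (1976), Talagrand (1996), and Otto and Villani (2000).

Under Assumption 1(b), a density with respect to $P_X$ lifts through $\Phi$ to a density with respect to a standard Gaussian, with the same relative entropy. Hence, for every random variable $S$,

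$$\mathbb E\,W_2^2(P_{X\mid S},P_X)\le2K^2I(X;S).\tag{6}$$

The rows of $X$ are also sub-Gaussian, so $\mathbb P(\|X\|_{\rm op}>C\sqrt p+u)\le e^{-cu^2}$.

**(F2) Entropy bounds.** An integer-valued variable $N$ has $H(N)\le\frac12\log\{2\pi e(\mathbb EN^2+1/12)\}$. A vector in $p^{-2}\mathbb Z^p$ with bounded second moment therefore has entropy $O(p\log p)$. If $N\ge0$ has mean $\mu$, then

$$H(N)\le(1+\mu)\log(1+\mu)-\mu\log\mu\le C\mu^{2/3}.$$

**(F3) Stein kernels.** Suppose $h$ is centered and $\mathbb E[h^\top f(h)]=\mathbb E\langle S(h),\nabla f(h)\rangle$ for all smooth test fields $f$. Then $W_2^2(P_h,N(0,I))\le\mathbb E\|S(h)-I\|_F^2$ (Ledoux et al., 2015).

**(F4) Deterministic equivalent.** Let $\hat\Sigma$ be the sample covariance of $n$ draws from $N(0,\Sigma)$. Suppose that $n/p$, $\lambda$ and the spectrum of $\Sigma$ are bounded above and away from zero. For deterministic $M$ of bounded operator norm,

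$$\overline{\mathrm{tr}}\,M\{\lambda(\hat\Sigma+\lambda I)^{-1}-\kappa(\Sigma+\kappa I)^{-1}\}\to0$$

in probability, where $\kappa>0$ solves $\kappa=\lambda+(p/n)\kappa\,\overline{\mathrm{tr}}\,\Sigma(\Sigma+\kappa I)^{-1}$ (Rubio and Mestre, 2011).

## B Proofs in Section 3

### B.1 Proof of Theorem 1

Set $\delta=p^{-1/5}$. Let $a_i$ be the rounding of $(y_i,x_i^\top\bar b)$ to $\delta\mathbb Z^2$, and let $A=(\bar b,a_1,\ldots,a_n)$.

The variables $b$ and $x_i^\top b$ are conditional expectations of $\beta$ and $x_i^\top\beta$, and $\|b-\bar b\|\le p^{-3/2}$. Thus $\mathbb E\|\bar b\|^2+\mathbb E\|a_i\|^2\le C$, and (F2) gives $H(A)\le Cp\log p$. By the chain rule,

$$I(\beta;T\mid\bar b)\le I(\beta;a_1,\ldots,a_n\mid\bar b)+I(\beta;T\mid A).\tag{7}$$

**Step 1: Labels and fitted values carry little information.** For $v\in\delta\mathbb Z^2$, let $N_v=\#\{i:a_i=v\}$ and $q_v=\mathbb P(a_1=v)$.

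The examples are exchangeable given $\beta$, and $\bar b$ is a symmetric function of them. Given $\beta$, $\bar b$ and the counts $(N_v)$, the sequence $(a_i)$ is therefore a uniform arrangement of those counts. The first term of (7) is thus at most $\sum_vH(N_v)$. By (F2) and Hölder's inequality,

$$\sum_vH(N_v)\le Cn^{2/3}\Big(\sum_vq_v(1+\|v\|^2)\Big)^{2/3}\Big(\sum_v(1+\|v\|^2)^{-2}\Big)^{1/3}\le C(n/\delta)^{2/3}\le Cp^{4/5}.$$

**Step 2: A nearby sample that ignores the teacher.** We have

$$I(X;A)\le I(X;A,T)\le H(A)+B\le C\rho p^2.$$

Applying (6) twice, with the triangle inequality, gives $\mathbb E\,W_2^2(P_{X\mid A,T},P_{X\mid A})\le C\rho p^2$.

Given $(A,T)$, couple $X$ optimally with $X'\sim P_{X\mid A}$. Complete $X'$ to $D'=(X',y')$ using the conditional law $P_{y\mid X,A}$. Then $D'$ has law $P_{D\mid A}$ given $(A,T)$. In particular, it has the same marginal law as $D$ and produces the same value of $A$. Writing $M=X-X'$, we obtain

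$$\mathbb E\|M\|_F^2\le C\rho p^2,\qquad\|M\bar b\|\le\delta\sqrt n,\qquad\|y-y'\|\le\delta\sqrt n.\tag{8}$$

In the logistic model, $y=y'$ because $\delta<1$.

**Step 3: Comparing the posteriors.** Write the posterior as $\Pi_D\propto e^{-L_D}\pi$. Here $L_D(\theta)$ is $\|y-X\theta\|^2/(2\sigma^2)$ or the summed cross-entropy. Since $(A,T)$ is independent of $\beta$ given $D$,

$$P_{\beta\mid A,T}=\mathbb E[\Pi_D\mid A,T],\qquad P_{\beta\mid A}=\mathbb E[\Pi_{D'}\mid A,T].$$

Joint convexity gives $I(\beta;T\mid A)\le\mathbb E\,\mathrm{KL}(\Pi_D\|\Pi_{D'})$. Adding the reverse divergence cancels the normalizing constants. Therefore

$$I(\beta;T\mid A)\le\mathbb E\int|L_D-L_{D'}|\,d\Pi_D+\mathbb E\int|L_D-L_{D'}|\,d\Pi_{D'}.\tag{9}$$

We bound the first term. The argument uses only (8) and the marginal laws of the two samples, so it also applies to the second.

Let $\Delta(\theta)=\|y-y'\|+\|M\theta\|$. By (8), $\Delta(\theta)\le2\delta\sqrt n+\|M(\theta-\bar b)\|$. The measure $\Pi_D$ has mean $b$ and covariance $V$, so

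$$\mathcal E:=\mathbb E\int\Delta^2\,d\Pi_D\le C\{n\delta^2+\mathbb E\,\mathrm{tr}(M^\top MV)+1\}.$$

On the event $\{\|M\|_{\rm op}\le C\sqrt p\}$, use $\mathrm{tr}(M^\top MV)\le\|M\|_{\rm op}\|M\|_F\|V\|_F$. By Cauchy–Schwarz, this event contributes at most $Cp\sqrt{\Gamma_n\rho}$.

On its complement, use $\mathrm{tr}(M^\top MV)\le\|M\|_{\rm op}^2\,\mathrm{tr}V$. The operator norm tail bound and $\mathbb E(\mathrm{tr}V)^2\le\mathbb E\|\beta\|^4$ show that this contributes $O(1)$. Hence

$$\mathcal E\le Cp\{\delta^2+\sqrt{\Gamma_n\rho}\}.$$

In the logistic model, $|L_D-L_{D'}|\le\sqrt n\,\Delta$. In the linear model,

$$|L_D-L_{D'}|\le\sigma^{-2}\big(\|y-X\theta\|\Delta+\Delta^2/2\big),\qquad\mathbb E\int\|y-X\theta\|^2d\Pi_D=n\sigma^2.$$

In both cases, (9) is at most $C(\sqrt{n\mathcal E}+\mathcal E)$. With Step 1, this proves (1) when $\Gamma_n\rho\le1$. Otherwise, (1) follows from

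$$I(\beta;T\mid\bar b)\le I(\beta;D)\le nI(\beta;y_1\mid x_1)\le Cp.\qquad\blacksquare$$

### B.2 Proof of Proposition 2

For (a), both likelihoods are log-concave. Thus (F1) gives $V\preceq(K/p)I$.

For (b), whitening changes $\Gamma_n$ by a bounded factor, so take $\Sigma=I$. Write $D_n$ for the first $n$ examples. Define

$$g=\mathbb E[xy\mid\beta],\qquad\hat g=\mathbb E[g\mid D_n],\qquad U_n=\mathrm{Cov}(g\mid D_n).$$

Given one more example $(x,y)$, estimate $g$ by $\hat g+tU_n(xy-\hat g)$. Since $\mathbb E[y^2xx^\top\mid\beta]\preceq CI$, its squared error given $D_n$ has mean at most

$$\mathrm{tr}U_n-2t\,\mathrm{tr}U_n^2+Ct^2\,\mathrm{tr}U_n^2.$$

Taking $t=1/C$ gives $\mathbb E\,\mathrm{tr}U_{n+1}\le\mathbb E\,\mathrm{tr}U_n-c\,\mathbb E\,\mathrm{tr}U_n^2$. Hence $\sum_n\mathbb E\,\mathrm{tr}U_n^2\le C$. In the linear model $g=\beta$, which finishes the proof.

In the logistic model, Gaussian integration by parts gives $g=w(r)\beta$. Here $r=\|\beta\|$ and $w(r)=\mathbb E\,\mathrm{sig}'(rZ)\in[c,1/4]$, with $Z\sim N(0,1)$. Put $q(r)=r^2w(r)^2=\|g\|^2$. Since $rw(r)=\mathbb E[Z\,\mathrm{sig}(rZ)]$,

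$$q'(r)=2rw(r)\,\mathbb E[Z^2\mathrm{sig}'(rZ)]\ge cr,\qquad|w'(r)|=r\,|\mathbb E\,\mathrm{sig}'''(rZ)|\le Cr.$$

Thus $w$ is a Lipschitz function of $q$ on the relevant range.

The statistic $\{n(n-1)\}^{-1}\sum_{i\ne l}y_iy_lx_i^\top x_l$ is unbiased for $q$ given $\beta$. Its conditional variance is $O(1/n+p/n^2)=O(1/p)$. Hence some $\hat w(D_n)\in[c,1/4]$ satisfies $\mathbb E(\hat w-w)^2\le C/p$.

The vector $\xi=\beta-g/\hat w$ is then bounded, and $\mathbb E\|\xi\|^2\le C/p$. Since $V\preceq2U_n/\hat w^2+2\,\mathrm{Cov}(\xi\mid D_n)$,

$$\mathbb E\,\mathrm{tr}V^2\le C\,\mathbb E\,\mathrm{tr}U_n^2+C/p.$$

Summing over $p/K\le n\le Kp$ proves the claim. $\blacksquare$

### B.3 Proof of Corollary 3

Let $i_m=I(T;Z_{m+1}\mid\bar b,Z_1,\ldots,Z_m)$. The chain rule and data processing give $\sum_mi_m\le\mathcal I$.

A student holding $\bar b$ can draw $T'$ from $P_{T\mid\bar b,Z_1,\ldots,Z_m}$ and run any rule designed for $T$. The relative entropy between the laws of $(\bar b,Z_1,\ldots,Z_{m+1},T)$ and $(\bar b,Z_1,\ldots,Z_{m+1},T')$ is $i_m$. Pinsker's inequality gives $R_m(\bar b)-R_m(T)\le\sqrt{i_m/2}$, which proves the first claim.

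For the second, choose $l\in[m,m+k)$ with $i_l\le\mathcal I/k$. Optimal risks do not increase with the number of labels, so

$$R_{m+k}(\bar b)\le R_l(\bar b)\le R_l(T)+\sqrt{\mathcal I/(2k)}\le R_m(T)+\sqrt{\mathcal I/(2k)}.\qquad\blacksquare$$

## C Proofs in Section 4

### C.1 Preliminaries

Consider one round of (2), and write $X,n,\Sigma,\Lambda,\Lambda_+$ for $X_j,n_j,\Sigma_j,\Lambda_{j-1},\Lambda_j$. Since $\tau_j\le n_j/(p\sigma^2)$, all these precision matrices have spectra in $[c,C]$. Define

$$V(X)=(p\Lambda+X^\top X/\sigma^2)^{-1},\qquad\bar V=\mathbb EV(X),\qquad\nu_X=N(0,V(X)).$$

**Lemma 9 (Posterior fluctuations).**

(a) For all $X,X'$, we have $W_2(\nu_X,\nu_{X'})\le C\|X-X'\|_F/p$.

(b) The trace norm of $\bar V-\Lambda_+^{-1}/p$ tends to zero.

(c) The mixture $\mathbb E\nu_X$ satisfies $W_2(\mathbb E\nu_X,N(0,\Lambda_+^{-1}/p))\to0$.

*Proof.* (a) Let $F$ be the matrix obtained by stacking $X/\sigma$ on $(p\Lambda)^{1/2}$. Then $V(X)=F^\dagger F^{\dagger\top}$ and $\|F^\dagger\|_{\rm op}^2\le C/p$. The differential

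$$dF^\dagger=-F^\dagger(dF)F^\dagger+(F^\top F)^{-1}(dF)^\top(I-FF^\dagger)$$

shows that $X\mapsto F^\dagger$ is $(C/p)$-Lipschitz in Frobenius norm. Applying both pseudoinverses to the same standard Gaussian vector proves (a). It also follows that $X\mapsto V(X)$ is $Cp^{-3/2}$-Lipschitz.

(b) Apply (F4) to $X\Lambda^{-1/2}$ with $\lambda=\sigma^2p/n$. Its fixed-point equation becomes (2) with $\tau_j=1/\kappa$. Hence $\overline{\mathrm{tr}}\,M(pV(X)-\Lambda_+^{-1})\to0$ in probability for every bounded deterministic $M$. These variables are bounded, so their means converge too. Take $M$ to be the matrix sign of $p\bar V-\Lambda_+^{-1}$.

(c) Draw $h\sim\nu_X$ given $X$. We have $\mathbb EV(X)^{-1}\preceq CpI$ and $(c/p)I\preceq\bar V\preceq(C/p)I$. The Gaussian maximum entropy bound and concavity of $\log\det$ give

$$I(X;h)\le\tfrac12\log\det\bar V+\tfrac12\log\det\mathbb EV(X)^{-1}\le Cp.$$

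Gaussian integration by parts shows that $S(h)=\mathbb E[V(X)\mid h]$ is a Stein kernel for $h$. By (6) and the Lipschitz bound on $V$,

$$\mathbb E\|S(h)-\bar V\|_F^2\le Cp^{-3}I(X;h)\le Cp^{-2}.$$

Applying (F3) to $\bar V^{-1/2}h$ and scaling back gives $W_2^2(\mathbb E\nu_X,N(0,\bar V))\le C/p$.

Finally, for positive semidefinite $V_1,V_2$, the Powers–Størmer inequality gives

$$W_2^2(N(0,V_1),N(0,V_2))\le\|V_1^{1/2}-V_2^{1/2}\|_F^2\le\|V_1-V_2\|_{\rm tr}.$$

Part (b) completes the proof. $\blacksquare$

### C.2 Proof of Theorem 4

Run the distillation chain, with $n_s/p\to\infty$, alongside the given procedure on the same batches. Reveal both histories:

$$\mathcal H_j=(T_1,\hat\beta_1,\ldots,T_j,\hat\beta_j).$$

We show by induction that, for $j<J$,

$$\epsilon_j^2:=\mathbb E\,W_2^2\big(P_{\beta\mid\mathcal H_j},\,N(\hat\beta_j,\Lambda_j^{-1}/p)\big)\to0.$$

Clearly $\epsilon_0=0$. Fix $j\le J$, assume $\epsilon_{j-1}\to0$, and abbreviate $\mathcal H=\mathcal H_{j-1}$ and $D=(X,y)=D_j$.

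**Step 1: Observing the batch.** Given $\mathcal H$, couple $\beta$ optimally with $\beta'\sim N(\hat\beta_{j-1},\Lambda^{-1}/p)$, independently of the new covariates and noise.

Let $Q$ be the law that $(\beta',X,y)$ would have if the labels were generated from $\beta'$. Under $Q$, the posterior of $\beta'$ is $N(b^+,V(X))$, where

$$b^+=\hat\beta_{j-1}+V(X)X^\top(y-X\hat\beta_{j-1})/\sigma^2.$$

The true law and $Q$ agree on $(\beta',X)$. By convexity,

$$\mathbb E\,\mathrm{KL}(P_{\beta',D\mid\mathcal H}\|Q)\le\frac{\mathbb E\|X(\beta-\beta')\|^2}{2\sigma^2}\le Cp\,\epsilon_{j-1}^2.\tag{10}$$

The chain rule gives the same bound for $\mathbb E\,\mathrm{KL}(P_{\beta'\mid\mathcal H,D}\|N(b^+,V(X)))$. Apply (F1), using $V(X)\preceq(C/p)I$, and then replace $\beta'$ by $\beta$ through the coupling. This yields

$$\mathbb E\,W_2^2\big(P_{\beta\mid\mathcal H,D},\,N(b^+,V(X))\big)\le C\epsilon_{j-1}^2.\tag{11}$$

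In particular, $\mathbb E\|b^+\|^2\le C$.

**Step 2: The distilled student is close to $b^+$.** Put $\hat\Lambda=\tilde X_j^\top\tilde X_j/n_s$. Before rounding, the solution of (3) differs from $b^+$ by

$$(p\hat\Lambda+X^\top X/\sigma^2)^{-1}\,p(\Lambda-\hat\Lambda)(b^+-\hat\beta_{j-1}).$$

The norm of this vector is at most $\|\hat\Lambda^{-1}\|_{\rm op}\|\hat\Lambda-\Lambda\|_{\rm op}\|b^+-\hat\beta_{j-1}\|$. The product of the first two factors is independent of the third. It tends to zero in $L^2$ by standard Wishart bounds, since $n_s/p\to\infty$.

Hence $\mathbb E\|\hat\beta_j-b^+\|^2\to0$. By (F2), $H(\hat\beta_j)\le Cp\log p$.

**Step 3: Discarding the batch.** Suppose $j<J$. The new history is independent of $\beta$ given $(\mathcal H,D)$, so

$$P_{\beta\mid\mathcal H_j}=\mathbb E[P_{\beta\mid\mathcal H,D}\mid\mathcal H_j].$$

By convexity, (11) and Step 2,

$$\mathbb E\,W_2^2\big(P_{\beta-\hat\beta_j\mid\mathcal H_j},\,\mathbb E[\nu_X\mid\mathcal H_j]\big)\to0.$$

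Since $X$ is independent of $\mathcal H$, we have $I(X;\mathcal H_j)\le H(T_j)+H(\hat\beta_j)\le C\rho p^2$. Convexity, Lemma 9(a) and (6) give

$$\mathbb E\,W_2^2\big(\mathbb E[\nu_X\mid\mathcal H_j],\,\mathbb E\nu_X\big)\le\frac C{p^2}\,\mathbb E\,W_2^2(P_{X\mid\mathcal H_j},P_X)\le C\rho\to0.$$

Lemma 9(c) now gives $\epsilon_j\to0$.

**Step 4: The final student.** Apply Steps 1 and 2 with $j=J$, and let $b^\star=\mathbb E[\beta\mid\mathcal H_{J-1},D_J]$. The student is computed from these conditioning variables and private randomness. Therefore

$$R(f)\ge\sigma^2+\mathbb E\|\Sigma_0^{1/2}(\beta-b^\star)\|^2.$$

By (11), $\mathbb E\|b^\star-b^+\|^2\to0$. By (11) and Lemma 9(b),

$$\mathbb E\|\Sigma_0^{1/2}(\beta-b^+)\|^2=\mathrm{tr}(\Sigma_0\bar V)+o(1)=\overline{\mathrm{tr}}(\Sigma_0\Lambda_J^{-1})+o(1).$$

This proves the lower bound. Step 2 shows that $\hat\beta_J$ attains it. $\blacksquare$

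### C.3 Proof of Corollary 5

By Theorem 4 with $J=1$, the Bayes risk from $N\asymp p$ examples is $\mathcal R(\tau)+o(1)$, where $p\tau\mathcal R(\tau)=N$. Equation (2) gives $p\tau_1=n/\mathcal R_t$ and $p\tau_2=m/\mathcal R_s$. Thus $\tau=\tau_1+\tau_2$ corresponds to

$$N=p(\tau_1+\tau_2)\mathcal R_s=m+n\mathcal R_s/\mathcal R_t.\qquad\blacksquare$$

### C.4 Proof of Proposition 6

The teacher stores $\bar b$ and $S=(\bar x_1,\ldots,\bar x_k)$. Here $\bar x_i$ is the rounding of $x_i$ to $\eta\mathbb Z^p$, for a small constant $\eta=\eta(K)$. By (F2), its size is at most $Ckp+Cp\log p$. We may therefore take $k=\lfloor c\varrho p\rfloor\le n$.

Let $V=V(X_1)$, $V_0=\Lambda_1^{-1}/p$, and $\Delta=\mathbb E[V\mid S]-V_0$.

**The stored covariates are informative about $V$.** Put $e=\mathcal R_t-\sigma^2\ge c$. By exchangeability, Lemma 9(b) and (2),

$$\mathbb E\,x_1^\top Vx_1=\frac{\sigma^2}n\,\mathrm{tr}(I-p\Theta^{-1}\bar V)=\frac{\sigma^2e}{\mathcal R_t}+o(1),\qquad\mathbb E\,x_1^\top\bar Vx_1=e+o(1).$$

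These differ by $e^2/\mathcal R_t+o(1)$. Rounding changes each by at most $C\eta$, because $\|V\|_{\rm op}\le C/p$.

Let $N=\sum_{i\le k}(\bar x_i\bar x_i^\top-\mathbb E\bar x_i\bar x_i^\top)$. For small $\eta$ and large $p$,

$$|\mathbb E\langle\Delta,N\rangle|=|\mathbb E\langle V,N\rangle|\ge ck,\qquad\mathbb E\|N\|_F^2\le Ckp^2.$$

Cauchy–Schwarz gives $\mathbb E\|\Delta\|_F^2\ge ck/p^2$.

**A linear student can use this information.** Let $h=\beta-b$ and $u=y_2-X_2b$. Given $(S,X_2)$, both are centered, and $h$ has covariance $V_0+\Delta$. Define

$$L=V_0X_2^\top(\sigma^2I+X_2V_0X_2^\top)^{-1}.$$

The student $b+Lu$ is the chain (3) with population penalties and no rounding. By Steps 2 and 4 above, its risk is $\mathcal R_s+o(1)$. Its error satisfies

$$F:=\mathbb E[(h-Lu)u^\top\mid S,X_2]=(I+V_0X_2^\top X_2/\sigma^2)^{-1}\Delta X_2^\top.$$

Let $\Omega=\mathrm{Cov}(u\mid S,X_2)$. Adding $F\Omega^{-1}u$ to the student lowers its risk by $\mathbb E\,\mathrm{tr}(\Sigma F\Omega^{-1}F^\top)$.

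On the event $\{\|X_2\|_{\rm op}\le C\sqrt p\}$, this trace is at least $c\|\Delta X_2^\top\|_F^2$. The event has exponentially high probability, and $X_2$ is independent of $S$. The gain is therefore at least $cp\,\mathbb E\|\Delta\|_F^2\ge ck/p$ for large $p$. Replacing $b$ by the stored $\bar b$ changes the risk by $o(1)$. $\blacksquare$

## D Proof in Section 5

### D.1 Proof of Theorem 7

**Lower bound.** Fix $J$ and split the stream into $J$ consecutive batches of nearly equal size. The states at the batch boundaries form a procedure of size $o(p^2)$. By Theorem 4, the risk is at least $\mathcal R(s_J)-o(1)$, where $s_0=0$ and

$$(s_j-s_{j-1})\mathcal R(s_j)=n_j/p.$$

The function $\mathcal R$ is Lipschitz and at least $\sigma^2$. With constants independent of $J$, the increments are thus at most $C/J$, and

$$\Big|\int_0^{s_J}\mathcal R(u)\,du-\frac np\Big|\le\frac CJ.$$

By (4), $|s_J-\tau(n/p)|\le C/J$. Let $p\to\infty$ and then $J\to\infty$.

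**Upper bound.** Define

$$N_i=p\,\mathbb E(\beta-\theta_i)(\beta-\theta_i)^\top,\qquad G_i=(\Theta^{-1}+\tau(i/p)\Sigma)^{-1},\qquad Q_i=\frac{G_i}{\mathcal R(\tau(i/p))}.$$

Applying the Gaussian fourth-moment formula to (5) gives $N_{i+1}=\Psi_i(N_i)+E_i$. The rounding term satisfies $0\preceq E_i\preceq p^{-3}I$, and

$$\Psi_i(N)=N-\frac1p\left\{Q_i\Sigma N+N\Sigma Q_i-(\sigma^2+\overline{\mathrm{tr}}\,\Sigma N)Q_i\Sigma Q_i\right\}+\frac2{p^2}Q_i\Sigma N\Sigma Q_i.$$

The map $\Psi_i$ is $(1+C/p)$-Lipschitz in operator norm. Since $\tau'=1/\mathcal R(\tau)$,

$$\Psi_i(G_i)=G_i-\frac{G_i\Sigma G_i}{p\,\mathcal R(\tau(i/p))}+O(p^{-2})=G_{i+1}+O(p^{-2}).$$

As $N_0=G_0=\Theta$, induction gives $\|N_i-G_i\|_{\rm op}\le C/p$ for $i\le n$. The final risk is $\sigma^2+\overline{\mathrm{tr}}(\Sigma N_n)=\mathcal R(\tau(n/p))+O(1/p)$. The iterates have bounded second moments, so (F2) gives the memory bound. $\blacksquare$

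## E Proof in Section 6

### E.1 Proof of Theorem 8

Run the scheme alongside the competing procedure. Let $\mathcal H_j$ contain $(T_l,\hat\beta_l,v_l)$ for $l\le j$. We show by induction that, for $j<J$,

$$\epsilon_j^2:=\mathbb E\,W_2^2\big(P_{\beta\mid\mathcal H_j},\,N(\hat\beta_j,v_jI/p)\big)\to0.$$

The measure $\Pi_j$ is $(p/v_{j-1})$-strongly log-concave. By (F1), $0<v_j\le v_{j-1}+p^{-2}\le C$. Fix $j\le J$, assume $\epsilon_{j-1}\to0$, and write $\mathcal H=\mathcal H_{j-1}$ and $D=D_j$.

**Step 1: Observing the batch.** Define $\beta'$ and $Q$ as in Section C.2, now with prior $N(\hat\beta_{j-1},v_{j-1}I/p)$. The posterior under $Q$ is $\Pi_j$.

Two Bernoulli laws with logits $u,u'$ have relative entropy at most $(u-u')^2/8$. Hence the final bound in (10) still holds. The chain rule and (F1) give

$$\mathbb E\,\mathrm{KL}(P_{D\mid\mathcal H}\|Q_D)\le Cp\,\epsilon_{j-1}^2,\qquad\mathbb E\,W_2^2(P_{\beta\mid\mathcal H,D},\Pi_j)\le C\epsilon_{j-1}^2.\tag{12}$$

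In particular, $\mathbb E\|\hat\beta_j\|^2\le C$, and so $H(\hat\beta_j,v_j)\le Cp\log p$.

**Step 2: Discarding the batch.** Suppose $j<J$. Given $\mathcal H$, choose a unit vector $e$ whose span contains $\hat\beta_{j-1}$. Let $G\cong SO(p-1)$ be the group of rotations fixing $e$. It acts on a batch by rotating its covariates, and this action preserves $Q_D$. If $\nu_D$ denotes $\Pi_j$ recentered at its mean, then $\nu_{UD}$ is the image of $\nu_D$ under $U\in G$.

Draw an independent Haar element $U\in G$, and put $D^\circ=U^{-1}D$. The bijection $(U,D)\mapsto(U,D^\circ)$ preserves $\mathrm{Haar}\otimes Q_D$. By (12) and the chain rule,

$$\mathbb E\,\mathrm{KL}(P_{U\mid D^\circ,\mathcal H_j}\|\mathrm{Haar})\le Cp\,\epsilon_{j-1}^2+H(T_j,\hat\beta_j,v_j)\le C\rho p^2.$$

By (F1), there is an element $U'$ that is Haar distributed given $(D^\circ,\mathcal H_j)$ and satisfies $\mathbb E\|U-U'\|_F^2\le C\rho p$.

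Given all these variables, draw $h\sim\nu_{D^\circ}$. Then $Uh$ has law $\mathbb E[\nu_D\mid\mathcal H_j]$ given $\mathcal H_j$. The covariance of $\nu_{D^\circ}$ is at most $(C/p)I$, so

$$\mathbb E\|Uh-U'h\|^2\le C\rho.$$

The variance inequality in (F1) and the definition of $v_j$ also give

$$\mathbb E(e^\top h)^2\le C/p,\qquad\mathbb E(\|h\|-\sqrt{v_j})^2\le C/p.$$

Given $(h,\mathcal H_j)$, the component of $U'h$ orthogonal to $e$ has a uniform direction. The law of $U'h$ given $\mathcal H_j$ is therefore within $C/p$, in expected $W_2^2$, of the uniform law on the sphere of radius $\sqrt{v_j}$ in $e^\perp$. The same is true of $N(0,v_jI/p)$.

Combining these bounds with (12) and convexity gives

$$\epsilon_j^2\le C(\epsilon_{j-1}^2+\rho+1/p)\to0.$$

**Step 3: The final classifier.** Let $\eta(x)$ and $\hat\eta(x)$ be the means of $\mathrm{sig}(x^\top\theta)$ under $P_{\beta\mid\mathcal H_{J-1},D_J}$ and $\Pi_J$, respectively. The sigmoid is Lipschitz, and the test covariate $x_0$ is independent and isotropic. Hence (12), with $j=J$, gives $\mathbb E|\eta(x_0)-\hat\eta(x_0)|\to0$.

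Thresholding $\eta$ minimizes the misclassification probability among all rules based on $(\mathcal H_{J-1},D_J)$, which include the competing procedure. Thresholding $\hat\eta$ instead increases that probability by at most $2\,\mathbb E|\eta(x_0)-\hat\eta(x_0)|=o(1)$. $\blacksquare$
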